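# Sharp Sampling Limits of Drag-Tracking Guidance Under Integral-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how often drag must be measured when the uncertainty is bounded by $d+l_0|\int\widetilde D\,\mathrm dt|+l_1|\widetilde D|$, where $\widetilde D$ is the drag error and $d,l_0>0$. Yan, He and Wei introduced this bound for guidance with continuous drag measurement. We consider the normalized double-integrator error model, started from zero error, and all deterministic laws that use only noise-free drag samples. With point samples and unconstrained input, no constant sampling period keeps the error bounded. A budget of $(\kappa+o(1))T^{3/2}$ adaptively placed samples up to time $T$ suffices if and only if $\kappa\ge\sqrt{l_0/72}$. With an input bound $U>d$ and period $h\to0$, the longest guaranteed stay in a fixed drag corridor is asymptotic to $32\ln(U/d)/(l_0h^2)$. For sensors that average over a finite window, we find the constant that replaces $1/32$ and characterize the windows that remove the obstruction. The lower bounds are matched by a linear zero-order-hold law without drag rate measurement.

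## 1 Introduction

Tracking a reference drag profile is a standard approach to entry guidance [1]. Since the drag rate is difficult to measure, observer-based laws have been developed under successively weaker assumptions. The uncertainty is bounded in [2], and it may grow with the drag error in [3]. Yan, He and Wei [4] also let it grow with the integral of the drag error. Their law feeds this integral back, and they state that the error converges to a small residual set. The integral is available to that law because drag is measured continuously.

A guidance computer receives samples, so it is natural to ask whether the conclusion extends to fast sampling. Related results suggest that it should. Sampled high-gain observers recover continuous-time performance [5], and linear sampled-data output feedback globally stabilizes triangular systems with linear growth [6]. In those results the state is observable from the output, whereas here the integral is not.

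The closest negative results are of other kinds. The impossibility theorem of Xue and Guo [7] requires the product of the sampling period and the slope of the uncertainty to be large. Zapf et al. [8] prove finite accuracy floors for a sampled double integrator, which vanish with the period. Kim et al. [9] construct divergent attacks that are invisible at the sampling instants, but the attack amplitude is unconstrained.

In this paper, it is shown that the conclusion of [4] cannot be extended to point sampling at any constant rate, and the cost of recovering it is determined. All results concern deterministic laws for the normalized model of Section 3, started from zero error. There are three contributions.

- First, with unconstrained input and $(\kappa+o(1))T^{3/2}$ point samples up to time $T$, the optimal polynomial growth exponent of the drag error is exactly $l_0/(72\kappa^2)-1$. Sampling the drag rate as well does not improve it.
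- Second, under $|u|\le U$ with $U>d$, a law that keeps the error bounded must, in the worst case, use steps with $\prod_k(1+l_0h_k^3/32)\le U/d$. The constant $U/d$ cannot be lowered.
- Third, a periodic sensor with a finite averaging window permits bounded error at small periods exactly when the translates of its window cover time uniformly. For every other window, the optimal divergence rate and the optimal survival time under saturation are found to leading order in the period.

Some ingredients are known. Comparing two uncertainties that produce the same samples is a standard device, used for example in [8]. The number $1/32$ and its extremal spline come from optimal quadrature [10], and uniform covering is the lowest-order Strang–Fix condition [11]. What is added here is the analysis of the loop in which quadrature error enlarges the uncertainty that causes it, together with a causal law that attains the resulting limits.

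Section 2 introduces the window constant, and Section 3 gives the model. Section 4 constructs the guidance law. Section 5 proves the lower bounds and their sharpness. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminary

Write $\{s\}$ for the fractional part of $s$.

**Definition 1.** A *window* is a Borel probability measure $\nu$ on $[0,m]$, where $m\ge0$ is an integer. Set

$$
P_\nu(s)=\frac12\int\{s+\theta\}\bigl(1-\{s+\theta\}\bigr)\,\mathrm d\nu(\theta),\qquad
C_\nu=\min_{c\in\mathbb R}\int_0^1|P_\nu(s)-c|\,\mathrm ds. \tag{1}
$$

The minimum is attained at a median $c_\nu$ of $P_\nu$.

For the unit mass $\delta_0$, the median is $P_{\delta_0}(1/4)=3/32$, and

$$
C_{\delta_0}=\int_0^1P_{\delta_0}-4\int_0^{1/4}P_{\delta_0}=\frac1{12}-\frac5{96}=\frac1{32}.
$$

For $j\ne0$, the $j$th Fourier coefficient of $P_\nu$ is $-(2\pi j)^{-2}\int e^{2\pi\mathrm ij\theta}\,\mathrm d\nu$. Hence

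$$
C_\nu=0\iff \nu\text{ reduced modulo }1\text{ is Lebesgue measure on }[0,1). \tag{2}
$$

The following lemma gives a growing signal that the window does not see.

**Lemma 1.** *For every window $\nu$ there is $K_0>0$ with the following property. For each $\mu>0$ there is a function $Z:\mathbb R\to\mathbb R$ that has a locally Lipschitz derivative, vanishes on $(-\infty,0]$, and satisfies $\int Z(k-\theta)\,\mathrm d\nu(\theta)=0$ for all integers $k$. Moreover, for $s\ge0$,*

$$
|Z''(s)|\le(1+K_0\mu)e^{\mu s}\ \text{ a.e.},\qquad |Z(s)|+|Z'(s)|\le K_0e^{\mu s}, \tag{3}
$$

$$
\int_0^sZ\ge C_\nu\frac{e^{\mu s}-1}{\mu}-K_0e^{\mu s}. \tag{4}
$$

The proof is given in the Appendix.

## 3 Model Derivation

Let $D$ be the drag acceleration, $D^*$ its reference, and $\sigma$ the bank angle. In [4], the error $\widetilde D=D-D^*$ obeys

$$
\ddot{\widetilde D}=f(D,t)-\ddot D^*+g_0(D,t)\cos\sigma+\Delta,
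$$

where $f$ and $g_0\neq0$ are treated as known. Put $x=(x_0,x_1,x_2)=(\int_0^t\widetilde D,\ \widetilde D,\ \dot{\widetilde D})$ and collect the known terms into an input $u$. The normalized model is

$$
\dot x_0=x_1,\qquad\dot x_1=x_2,\qquad\dot x_2=u+\Delta,\qquad x(0)=0, \tag{5}
$$

with the uncertainty bound of [4],

$$
|\Delta|\le E(x):=d+l_0|x_0|+l_1|x_1|,\qquad d>0,\quad l_0>0,\quad l_1\ge0. \tag{6}
$$

All signals are zero for $t<0$. Saturation, when imposed, means $|u|\le U$ with $U>d$.

Samples $y_k$ arrive at times $0=t_0<t_1<\cdots$. Write $h_k=t_{k+1}-t_k$, $I_k=[t_k,t_{k+1})$ and $N(T)=\#\{k\ge1:t_k\le T\}$. A *law* is any deterministic rule that selects an integrable input on $I_k$ from $y_0,\dots,y_k$. Two sensors are considered.

- **(P) Point samples.** Here $y_k=x_1(t_k)$. The law also selects $h_k$ from $y_0,\dots,y_k$, and it must produce $t_k\to\infty$ under every admissible uncertainty.
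- **(W) Windowed samples.** Here $t_k=kh$ and $y_k=\int x_1(kh-\theta h)\,\mathrm d\nu(\theta)$, for a fixed period $h$ and window $\nu$.

A *run* is a closed-loop solution of (5) with a measurable $\Delta$ satisfying (6).

**Remark 1.** To relate (5) to the bank angle, take $u=f(D^*,t)-\ddot D^*+g_0(D^*,t)\cos\sigma$. Suppose that replacing $D$ by $D^*$ leaves a remainder of size at most $L|x_1|$. The upper bounds below absorb it by increasing $l_1$ to $l_1+L$. The lower bounds use only uncertainties with $|\Delta|\le d+l_0|x_0|$. They therefore persist when $L\le l_1$, because the uncertainty can cancel the remainder.

**Remark 2.** The law has no independent measurement of $x_0$, such as one inferred from navigated velocity. Also, (6) permits $\Delta$ to change sign between samples. The results describe what can be guaranteed from (6) alone. They do not assert that a real atmosphere produces the worst case.

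## 4 Guidance Law Design

Fix a large integer $n$. This section treats (W), and also (P) with a fixed schedule satisfying

$$
(1-n^{-2})h_k\le h_{k+1}\le h_k,\qquad\sum_kh_k=\infty. \tag{7}
$$

In case (P), set $\nu=\delta_0$ and $m=0$. In both cases, extend the grid by $h_k=h_0$ for $k<0$.

The part of $x_1$ caused by the uncertainty is

$$
w(t)=\int_0^t(t-s)\Delta(s)\,\mathrm ds=x_1(t)-\int_0^t(t-s)u(s)\,\mathrm ds.
$$

Let $w_k$ be the reading that the sensor would give for $w$. The law knows its past inputs, so at time $t_k$ it can compute $w_k$ and

$$
J_k=\frac{w_k-w_{k-1}}{h_{k-1}}-\frac{w_{k-1}-w_{k-2}}{h_{k-2}}.
$$

Let $\bar\theta$ and $v$ be the mean and variance of $\nu$, and put

$$
\tau_k=t_{k-1}-\bar\theta h_0,\qquad c_k=(c_\nu+v/2)h_{k-1}^2.
$$

Define pulses $A_k=\sum_{i=0}^2a_{k,i}\,h_{k+in}^{-1}\mathbf 1_{I_{k+in}}$, with weights determined by

$$
\int A_k=1,\qquad\int(r-\tau_k)A_k(r)\,\mathrm dr=0,\qquad\int(r-\tau_k)^2A_k(r)\,\mathrm dr=-2c_k. \tag{8}
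$$

The guidance law is

$$
u(t)=-\sum_{k\ge1}J_kA_k(t). \tag{9}
$$

It is causal, linear and constant on each $I_k$. The first pulse cancels the measured impulse $J_k$. The two later pulses are small, and they correct the drag error and its integral.

**Theorem 1.** *For every $\eta>0$ there are $n$, $h^*>0$ and $K$, depending only on $\eta,\nu,l_0,l_1$, such that the following holds in case (W), and in case (P) under (7). If $h_0\le h^*$, then (9) is well defined, and every run satisfies*

$$
E(x)\le B_k,\qquad|x_1|\le Kh_k^2B_k,\qquad|u|\le(1+\eta)B_k\qquad\text{on }I_k, \tag{10}
$$

*where*

$$
B_k=d\exp\Bigl(Kh_0^2+C_\nu l_0\sum_{0\le j<k}(1+Kh_j^2)h_j^3\Bigr). \tag{11}
$$

*The statement also holds for $l_0=0$.*

*Proof.* Put $M_k=\max_{[0,t_{k+1}]}E(x)$ and assume $h_0\le1$. The constant $K$ may increase from line to line.

*Step 1: the input.* By (7), for $r\in I_{k+in}$ and $i=0,1,2$,

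$$
\frac{r-\tau_k}{nh_{k-1}}=i+O(1/n),
$$

with an implied constant depending only on $m$. Divide the three equations (8) by $1$, $nh_{k-1}$ and $(nh_{k-1})^2$. The matrix becomes an $O(1/n)$ perturbation of the Vandermonde matrix with nodes $0,1,2$. The right side becomes $(1,0,O(n^{-2}))$. For large $n$ there is thus a unique solution, and it equals $(1,0,0)+O(1/n)$ uniformly in $k$.

Let $\Lambda_k$ be the piecewise linear hat function supported on $[t_{k-2},t_k]$ with $\Lambda_k(t_{k-1})=1$. Since $\ddot w=\Delta$, integration by parts gives

$$
J_k=\int\varphi_k(s)\Delta(s)\,\mathrm ds,\qquad\varphi_k(s)=\int\Lambda_k(s+\theta h_0)\,\mathrm d\nu(\theta)\ge0.
$$

In particular, $|J_k|\le h_{k-2}M_k$ for $k\ge1$, and $J_k=0$ for $k\le0$. On $I_k$,

$$
u=-h_k^{-1}\sum_{i=0}^2a_{k-in,i}J_{k-in}.
$$

Since $h_{k-2n-2}/h_k=1+O(1/n)$, we can fix $n$ so that $\|A_k\|_{L^1}\le2$ and $|u|\le(1+\eta)M_k$ on $I_k$.

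*Step 2: the response to the uncertainty.* Substituting (9) into (5) gives

$$
x_0(t)=\int_0^t\Gamma(t,s)\Delta(s)\,\mathrm ds,\qquad x_1(t)=\int_0^t\partial_t\Gamma(t,s)\Delta(s)\,\mathrm ds,
$$

where

$$
\Gamma(t,s)=\frac{(t-s)^2}2-\sum_i\varphi_i(s)\int_s^t\frac{(t-r)^2}2A_i(r)\,\mathrm dr. \tag{12}
$$

Here we used that $\varphi_i(s)\ne0$ implies $s<t_i$, while $A_i$ vanishes before $t_i$.

For $s\in I_j$, the hat functions satisfy

$$
\sum_i\Lambda_i(s)=1,\qquad\sum_i(t_{i-1}-s)\Lambda_i(s)=0,\qquad\sum_i(t_{i-1}-s)^2\Lambda_i(s)=(s-t_j)(t_{j+1}-s).
$$

Averaging over $\nu$ gives $\sum_i\varphi_i(s)=1$ and $\sum_i(\tau_i-s)\varphi_i(s)=0$. In case (W) it also gives

$$
\sum_i(\tau_i-s)^2\varphi_i(s)=h^2\bigl(2P_\nu(s/h)+v\bigr).
$$

Let $s\in I_j$ and $t\in I_k$. Only indices $j<i\le j+m+2$ occur in (12). If $k\ge j+m+2n+3$, all the corresponding pulses have ended. By (8), $\Gamma(t,s)$ is then independent of $t$ and equals

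$$
G(s)=\sum_i\varphi_i(s)\Bigl(c_i-\frac{(\tau_i-s)^2}2\Bigr).
$$

In case (W), $G(s)=h^2(c_\nu-P_\nu(s/h))$. In case (P), for $s\in I_j$,

$$
G(s)=h_j^2\Bigl(\frac3{32}-P_{\delta_0}\Bigl(\frac{s-t_j}{h_j}\Bigr)\Bigr)-\frac3{32}(h_j^2-h_{j+1}^2)\Lambda_{j+2}(s).
$$

In both cases,

$$
G_j:=\int_{I_j}|G|\le C_\nu h_j^3+h_0(h_j^2-h_{j+1}^2). \tag{13}
$$

For the remaining $s\le t$ we have $t-s\le Kh_k$. There (12) gives $|\Gamma|\le Kh_k^2$ and $|\partial_t\Gamma|\le Kh_k$. Consequently, on $I_k$,

$$
|x_1|\le Kh_k^2M_k,\qquad|x_0|\le Kh_k^3M_k+\sum_{0\le j<k}G_jM_j. \tag{14}
$$

*Step 3: closing the loop.* By (14), on $I_k$,

$$
E(x)\le d+l_0\sum_{0\le j<k}G_jM_j+\varepsilon_kM_k,\qquad\varepsilon_k=Kh_k^2. \tag{15}
$$

Choose $h^*$ so that $\varepsilon_0\le1/2$, and define the nondecreasing sequence

$$
\bar B_k=\frac d{1-\varepsilon_0}\prod_{0\le j<k}\Bigl(1+\frac{l_0G_j}{1-\varepsilon_j}\Bigr).
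$$

Since $\varepsilon_{k+1}\le\varepsilon_k$, we have $(1-\varepsilon_{k+1})\bar B_{k+1}\ge(1-\varepsilon_k)\bar B_k+l_0G_k\bar B_k$. Therefore

$$
(1-\varepsilon_k)\bar B_k\ge d+l_0\sum_{0\le j<k}G_j\bar B_j. \tag{16}
$$

It follows by induction that $M_k\le\bar B_k$. Indeed, either $M_k=M_{k-1}$, or the maximum defining $M_k$ is attained on $[t_k,t_{k+1}]$, where (15) and (16) apply. Finally,

$$
\ln(\bar B_k/d)\le2\varepsilon_0+l_0\sum_{0\le j<k}(1+2\varepsilon_j)G_j.
$$

The last term of (13) telescopes, so $\bar B_k\le B_k$ for a suitable $K$. Together with Step 1 and (14), this proves (10). ∎

**Remark 3.** For $l_0=0$, which is the uncertainty class of [3], Theorem 1 gives $|x_1|=O(h^2)$ for all time at a small constant period, with $|u|\le U$. The obstructions below are thus due to the integral term.

## 5 Lower Bounds and Their Sharpness

### 5.1 Indistinguishable runs

**Lemma 2.** *Fix a law. Let $z=(z_0,z_1,z_2)$ be locally absolutely continuous, with*

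$$
z(0)=0,\qquad\dot z_0=z_1,\qquad\dot z_1=z_2,\qquad|\dot z_2|\le d+l_0z_0,
$$

*and suppose that every sensor reading of $z_1$ is zero. Then there are two runs $x^\pm$ with the same samples and inputs such that $x^+-x^-=2z$. In case (P), $z$ may be specified on $I_k$ after the law has selected $h_k$.*

*Proof.* Write $\dot z_2=\rho(t)(d+l_0z_0)$ with $|\rho|\le1$, and apply

$$
\Delta^\pm=\rho(t)\,(l_0x_0^\pm\pm d).
$$

Both uncertainties satisfy (6). Suppose that $x^+-x^-=2z$ on $[0,t_k]$. The samples agree up to $t_k$, so both runs receive the same interval $I_k$ and the same input on it. There $(x_0^+-x_0^-)/2$ and $z_0$ both solve the linear equation $\dddot y=\rho(t)(d+l_0y)$ with the same initial data. They therefore coincide, and induction completes the proof. ∎

**Lemma 3.** *In case (P), every law has two runs with a common schedule whose half-difference $z$ satisfies*

$$
z_1(t_k)=z_2(t_k)=0,\qquad d+l_0z_0(t_k)=d\prod_{0\le j<k}\Bigl(1+\frac{l_0h_j^3}{32}\Bigr). \tag{17}
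$$

*This remains true if the law also reads $x_2(t_k)$.*

*Proof.* Put $E_k=d+l_0z_0(t_k)$. Let $\dot z_2=E_k$ on the first and last quarters of $I_k$, and $\dot z_2=-E_k$ on the middle half. Then $z_1$ and $z_2$ return to zero at $t_{k+1}$. Moreover, $z_1\ge0$ and $\int_{I_k}z_1=E_kh_k^3/32$.

Thus $z_0$ is nondecreasing, $|\dot z_2|\le d+l_0z_0$, and $E_{k+1}=E_k(1+l_0h_k^3/32)$. Now apply Lemma 2. Its induction is unchanged by rate samples, since $z_2(t_k)=0$. ∎

The next lemma is the usual argument that a bounded input cannot recover a large unstable mode. Put

$$
\omega=l_0^{1/3},\qquad\Psi(x)=x_0+\frac{x_1}\omega+\frac{x_2}{\omega^2},\qquad X=\frac{U-d}{l_0}.
$$

**Lemma 4.** *Suppose that a law satisfies $|u|\le U$ and that one of its runs has $|\Psi(x(T))|\ge X+\delta$ with $\delta>0$. Then some run agrees with it up to time $T$ and satisfies*

$$
\max_{[t,t+1]}|x_1|\ge c\,\delta\,e^{\omega(t-T)}\qquad(t\ge T),
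$$

*where $c>0$ depends only on $l_0$.*

*Proof.* We treat $\Psi(x(T))>0$, the other sign being symmetric. After time $T$, apply $\Delta=d+l_0x_0$. Then

$$
\dot\Psi=\omega\Psi+\frac{u+d}{\omega^2}\ge\omega(\Psi-X),
$$

and so $\dot\Psi\ge\omega\delta e^{\omega(t-T)}$. On the other hand, $\dot\Psi=x_1+\dot x_1/\omega+\ddot x_1/\omega^2$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one. Multiplying by $\psi(\cdot-t)$ and integrating by parts gives

$$
\omega\delta e^{\omega(t-T)}\le\bigl\|\psi-\psi'/\omega+\psi''/\omega^2\bigr\|_{L^1}\max_{[t,t+1]}|x_1|.
$$

This is the claim. ∎

### 5.2 The number of samples

**Theorem 2.** *Consider (P) with unconstrained input. Let $\kappa>0$ and $\beta=l_0/(72\kappa^2)$.*

*(a) If a law has $\limsup_{T\to\infty}N(T)/T^{3/2}\le\kappa$ in every run, then in some run*

$$
\limsup_{t\to\infty}\frac{\ln|x_1(t)|}{\ln t}\ge\beta-1.
$$

*This holds even if the law also reads $x_2(t_k)$.*

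*(b) For every $\delta>0$ there are $T_0>0$ and a fixed schedule with $N(T)/T^{3/2}\to\kappa$ such that every run of (9) satisfies*

$$
|x_1(t)|\le\delta\,(1+t/T_0)^{\beta-1}\qquad(t\ge0).
$$

*In particular, a law with this sampling budget can keep the drag error bounded in every run if and only if $\kappa\ge\sqrt{l_0/72}$.*

*Proof.* (a) Insert extra samples at the times $j^{4/5}$, $j=1,2,\dots$, and let the law ignore them. This changes no trajectory and adds only $O(T^{5/4})$ samples. We may therefore assume that $h_k\to0$.

Take the two runs of Lemma 3. For their common schedule, partial summation gives

$$
\sum_{j=1}^kt_j^{-3/2}=\frac{N(t_k)}{t_k^{3/2}}+\frac32\int_{t_1}^{t_k}\frac{N(t)}{t^{5/2}}\,\mathrm dt\le\Bigl(\frac{3\kappa}2+o(1)\Bigr)\ln t_k.
$$

By Hölder's inequality,

$$
\ln\frac{t_k}{t_1}\le\sum_{j=1}^{k-1}\frac{h_j}{t_j}\le\Bigl(\sum_{j=0}^{k-1}h_j^3\Bigr)^{1/3}\Bigl(\sum_{j=1}^kt_j^{-3/2}\Bigr)^{2/3}.
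$$

Hence $\sum_{j<k}h_j^3\ge(4/(9\kappa^2)-o(1))\ln t_k$. Since $h_j\to0$, (17) yields

$$
z_0(t_k)\ge t_k^{\beta-o(1)}.
$$

If both runs violated (a), there would be $p\in(0,\beta)$ with $x_1^\pm(t)=O(t^{p-1})$. Integration would give $z_0(t)=O(t^p)$, a contradiction.

(b) Apply Theorem 1 with $\eta=1$. For a large integer $k_0$, set

$$
T_0=(k_0/\kappa)^{2/3},\qquad t_k=\bigl((k+k_0)/\kappa\bigr)^{2/3}-T_0.
$$

Then $N(T)/T^{3/2}\to\kappa$, and the steps decrease. As $k_0\to\infty$, we have $h_0\to0$ and $\inf_kh_{k+1}/h_k\to1$. The hypotheses of Theorem 1 therefore hold for large $k_0$.

By concavity, $h_k\le\frac23\kappa^{-2/3}(k+k_0)^{-1/3}$. Thus $\sum_jh_j^5$ is bounded independently of $k_0$, and

$$
h_k^2\le\frac4{9\kappa^2(T_0+t_k)},\qquad\sum_{0\le j<k}h_j^3\le\frac8{27\kappa^2}+\frac4{9\kappa^2}\ln\Bigl(1+\frac{t_k}{T_0}\Bigr).
$$

Insert these estimates into (10) and (11), with $C_\nu=1/32$. Since $1\le(T_0+t)/(T_0+t_k)\le2$ on $I_k$, we obtain

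$$
|x_1(t)|\le\frac{K'}{T_0}\Bigl(1+\frac t{T_0}\Bigr)^{\beta-1},
$$

where $K'$ is independent of $k_0$. It remains to choose $k_0$ with $K'/T_0\le\delta$. ∎

### 5.3 Input saturation

**Theorem 3.** *Consider (P) with $|u|\le U$, where $U>d$. For a schedule, put $Q=\prod_{k\ge0}(1+l_0h_k^3/32)$.*

*(a) If a law keeps $x_1$ bounded in every run, then some run has $Q\le U/d$. In that run, $N(T)/T^{3/2}\to\infty$.*

*(b) For each $U'\in(d,U)$ there are $n$, $h^*>0$ and $K$ with the following property. On every fixed schedule satisfying (7), $h_0\le h^*$ and $Q\le U'/d$, all runs of (9) satisfy $|u|\le U$ and $|x_1|\le Kh_k^2$ on $I_k$. In particular, $x_1(t)\to0$.*

*Proof.* (a) Take the runs of Lemma 3. If $Q>U/d$, then $\Psi(z(t_k))=z_0(t_k)>X$ for some $k$. Since $\Psi$ is linear, one of the two runs has $|\Psi(x(t_k))|>X$. Lemma 4 then gives a run with unbounded $x_1$. Hence $Q\le U/d$, and so $\sum_kh_k^3<\infty$.

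For $j<k$, Hölder's inequality gives

$$
t_k-t_j\le k^{2/3}\Bigl(\sum_{i\ge j}h_i^3\Bigr)^{1/3}.
$$

Letting first $k$ and then $j$ tend to infinity shows that $t_k=o(k^{2/3})$. Thus $N(T)/T^{3/2}\to\infty$.

(b) Choose $\eta>0$ with $(1+\eta)U'<U$, and apply Theorem 1. The inequality $a\le(1+a)\ln(1+a)$ for $a\ge0$ gives

$$
\frac{l_0}{32}\sum_kh_k^3\le\Bigl(1+\frac{l_0h_0^3}{32}\Bigr)\ln\frac{U'}d.
$$

By (11), $\sup_kB_k\le U'(1+O(h_0^2))$ uniformly over these schedules. After decreasing $h^*$, we have $(1+\eta)B_k\le U$ for all $k$, and (10) gives both bounds. Finally, $Q<\infty$ implies $h_k\to0$. ∎

### 5.4 Constant period and sensor windows

For (W), define the optimal divergence rate with unconstrained input by

$$
\lambda^*(h)=\inf_{\text{laws}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\frac{\ln|x_1(t)|}t.
$$

For fixed $U>d$ and $R>0$, let $T^*(h)$ be the supremum of the times $T$ for which some law with $|u|\le U$ keeps $|x_1|\le R$ on $[0,T]$ in every run.

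**Theorem 4.** *Fix a window $\nu$, and let $U>d$ and $R>0$.*

*(a) If $C_\nu=0$, then for all small $h$ the law (9) keeps $x_0$ bounded, $|u|\le U$ and $|x_1|=O(h^2)$, uniformly over time and runs.*

*(b) If $C_\nu>0$, then $\lambda^*(h)>0$ for every $h>0$. As $h\to0$,*

$$
\lambda^*(h)=C_\nu l_0h^2\bigl(1+O(h^2)\bigr),\qquad T^*(h)=\frac{\ln(U/d)+o(1)}{C_\nu l_0h^2}. \tag{18}
$$

*Proof.* At a constant period, (11) reads

$$
B_k=d\exp\bigl(Kh^2+C_\nu l_0h^2(1+Kh^2)t_k\bigr). \tag{19}
$$

Part (a) follows by choosing $\eta$ with $(1+\eta)d<U$.

Now let $C_\nu>0$. Equations (10) and (19) give the upper bound on $\lambda^*$. For the lower bound on $T^*$, clip (9) to $[-U,U]$. As long as $(1+\eta)B_k\le U$, the clipping is inactive and $|x_1|\le Kh^2U$, which is at most $R$ for small $h$. Thus

$$
\liminf_{h\to0}C_\nu l_0h^2\,T^*(h)\ge\ln\frac U{(1+\eta)d}
$$

for every $\eta>0$.

For the opposite inequalities, let $h>0$ be arbitrary and set

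$$
\alpha=l_0h^3,\qquad q=\frac1{1+K_0(1+C_\nu)\alpha},\qquad\mu=qC_\nu\alpha,\qquad\lambda=\frac\mu h=qC_\nu l_0h^2.
$$

With $Z$ from Lemma 1, define

$$
z_1(t)=qdh^2Z(t/h),\qquad z_0(t)=\int_0^tz_1,\qquad z_2=\dot z_1.
$$

All sensor readings of $z_1$ vanish. The choice of $q$ gives $1-qK_0\alpha\ge q(1+K_0\mu)$. By (4) and (3),

$$
d+l_0z_0(t)\ge d(1-qK_0\alpha)e^{\lambda t}\ge qd(1+K_0\mu)e^{\lambda t}\ge|\dot z_2(t)|. \tag{20}
$$

Lemma 2 therefore gives, for every law, two runs with half-difference $z$.

By (20), $z_0$ grows at least at the exponential rate $\lambda$. Since $z_0$ is the integral of $(x_1^+-x_1^-)/2$, the two drag errors cannot both have smaller rates. Hence $\lambda^*(h)\ge\lambda>0$. As $q=1-O(h^3)$, this proves the first formula in (18).

Finally, consider a law with $|u|\le U$. Fix $U''>U$ and put $T=\lambda^{-1}\ln(U''/d)$. By (20) and (3),

$$
z_0(T)\ge\frac{qU''-d}{l_0},\qquad z_1(T)=O(h^2),\qquad z_2(T)=O(h).
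$$

For small $h$ it follows that $\Psi(z(T))\ge X+(U''-U)/(2l_0)$. Lemma 4 applies to one of the two runs. It forces $|x_1|>R$ by time $T+O(1)$, uniformly over laws and small $h$. Therefore

$$
\limsup_{h\to0}C_\nu l_0h^2\,T^*(h)\le\ln(U''/d).
$$

Letting $U''\downarrow U$ completes the proof. ∎

## 6 Examples

Table 1 evaluates Theorem 4 for three sensors. The entries come from the formulas, not from simulation.

**Table 1: Leading terms as $h\to0$**

| Reading delivered once per period | $C_\nu$ | Divergence rate | Survival time |
|---|---|---|---|
| Point value, delayed by a fixed multiple of $h$ | $1/32$ | $l_0h^2/32$ | $32\ln(U/d)/(l_0h^2)$ |
| Mean of $p$ point values spaced $h/p$ apart | $1/(32p^2)$ | $l_0h^2/(32p^2)$ | $32p^2\ln(U/d)/(l_0h^2)$ |
| Exact mean over the last period | $0$ | bounded error | $\infty$ |

In the first row, the delay only translates $P_\nu$. In the second, comparing Fourier coefficients shows that $P_\nu(s)=p^{-2}P_{\delta_0}(ps)$ up to an additive constant. The third row follows from (2).

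The third sensor models an ideal accelerometer that reports velocity increments. It succeeds with one reading per period, whereas averaging any fixed number of point values only postpones the failure. Over a flight of duration $T$, the size of the effect for point samples is governed by $l_0h^2T/32$. When this number and $h$ are small, (19) shows that the effect is small too.

## 7 Conclusions

For the normalized drag model and deterministic laws, the integral term in the uncertainty bound of [4] changes the number of point samples needed for bounded error. Without it, a constant rate suffices. With it, and with unconstrained input, the least possible value of $\limsup N(T)/T^{3/2}$ is $\sqrt{l_0/72}$. Under saturation, no finite value suffices. At small constant periods, bounded tracking is recovered exactly by the windows that cover time uniformly. Measurement noise, and random sampling instants that the uncertainty cannot anticipate, are not treated here.

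## APPENDIX

## The Proof of Lemma 1

*A periodic signal.* Define a $1$-periodic function $\xi$ by $\xi=1$ where $P_\nu<c_\nu$ and $\xi=-1$ where $P_\nu>c_\nu$. Since $c_\nu$ is a median, $\xi$ can be given a constant value in $[-1,1]$ on $\{P_\nu=c_\nu\}$ so that $\int_0^1\xi=0$. Let $\zeta$ be the $1$-periodic solution of $\zeta''=\xi$ normalized by $\int\zeta(-\theta)\,\mathrm d\nu=0$.

Two integrations by parts over $[-\theta,1-\theta]$, together with periodicity, give

$$
\int_0^1\zeta-\zeta(-\theta)=-\frac12\int_0^1\{s+\theta\}\bigl(1-\{s+\theta\}\bigr)\xi(s)\,\mathrm ds.
$$

Averaging over $\nu$ yields

$$
\int_0^1\zeta=-\int_0^1P_\nu\xi=\int_0^1(c_\nu-P_\nu)\xi=C_\nu.
$$

*Localization.* Write $S_jF=\int F(j-\theta)\,\mathrm d\nu(\theta)$. Choose a smooth, compactly supported $\chi$ with $\sum_j\chi(s-j)=1$. Then $\sum_jS_j\chi=1$ and $\sum_jS_j(\chi\zeta)=0$. Define the finite sum

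$$
b(s)=\sum_j\Bigl[(S_j\chi)\,(\chi\zeta)(s-j)-S_j(\chi\zeta)\,\chi(s-j)\Bigr].
$$

Discrete convolution is commutative, so $S_kb=0$ for every $k$. Also,

$$
\sum_kb(s-k)=\zeta(s),\qquad\int b=C_\nu. \tag{21}
$$

An integer translation preserves these properties. We may thus assume that $b$ is supported in $[0,L]$ for some integer $L$.

*A growing amplitude.* Put $K_1=\operatorname{ess\,sup}_s\sum_k|b''(s-k)|$, and fix $\vartheta>0$ with $K_1L\vartheta e^{\vartheta L}\le1$. Let $p(s)=e^{\mu s}-e^{-\vartheta s}$ for $s\ge0$, and $p(s)=0$ for $s<0$. Define

$$
Z(s)=\sum_kp(k)\,b(s-k).
$$

Then $Z$ vanishes on $(-\infty,0]$, and $S_kZ=0$ for all $k$.

For $s\ge0$, only indices $k\in[s-L,s]$ contribute. They satisfy $0\le p(k)\le e^{\mu s}$, which gives the second estimate in (3). They also satisfy

$$
|p(k)-p(s)|\le L\bigl(\mu e^{\mu s}+\vartheta e^{\vartheta L}e^{-\vartheta s}\bigr).
$$

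By (21), $\sum_kb''(s-k)=\xi(s)$ almost everywhere. Hence

$$
|Z''(s)|\le p(s)+K_1L\mu e^{\mu s}+e^{-\vartheta s}=(1+K_1L\mu)e^{\mu s},
$$

which is the first estimate in (3).

Finally,

$$
\int_0^sZ=\sum_{0\le k\le s}p(k)\int_0^{s-k}b.
$$

The inner integral equals $C_\nu$ except for at most $L+1$ indices, and its magnitude is always at most $\|b\|_{L^1}$. Moreover,

$$
\sum_{0\le k\le s}p(k)\ge\frac{e^{\mu s}-1}\mu-e^{\mu s}-\frac1{1-e^{-\vartheta}}.
$$

These estimates give (4), with $K_0$ depending only on $\nu$. ∎
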